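# Maximizing the Net Present Value of a Steiner tree with given topology and order: NP-hardness and an approximation scheme that is optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** Once the topology of a Steiner tree is fixed, the Steiner points that minimize its length can be found by convex optimization. We study the corresponding problem for the Net Present Value (NPV). The topology and the construction order are given, one edge is built at a time, and there may be any number of Steiner points. We prove that maximizing the NPV is strongly NP-hard in the Euclidean plane. This holds even if all terminals have equal value, the topology is that of a Steiner minimal tree, and the construction period is arbitrarily short.

We then give a global approximation scheme, which also allows a gradient constraint. Suppose that an optimal tree takes at most $\Lambda$ characteristic discounting times to build. The scheme runs in time $2^{O(\Lambda/\sqrt\varepsilon)}$ times a polynomial, and its error is at most $\varepsilon$ times the sum of that tree's discounted revenue and cost. Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal up to a constant factor.

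**Keywords** Network optimization · Net Present Value · Discounted Steiner points · Global optimization · Computational complexity

## 1 Introduction

The classical Steiner problem has a combinatorial part, the choice of a topology, and a continuous part, the location of the Steiner points [1]. Its difficulty lies in the first part. For a given topology the length is a convex function of the Steiner points and can be minimized efficiently [2]. The same is true under the gradient constraint used in underground mine design [3].

A mine, however, is judged by its Net Present Value (NPV). Moving a junction changes the dates at which ore is reached, and the resulting objective is not concave. Sirinanda, Brazil, Grossman, Rubinstein and Thomas [4] introduced *discounted Steiner trees* to model this effect. They located a single Steiner point by a fixed point iteration, and proved convergence and uniqueness when the distances are not too large compared with the length built in one characteristic discounting time. They proposed the gradient constraint and multiple Steiner points as the next steps. Later work treats one Steiner point under a gradient constraint [5] and extends the iteration to two junctions [6]. We know of neither a global guarantee nor a hardness result for an arbitrary number of Steiner points with a given topology and order.

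Related work on the discounted-reward travelling salesman problem [7] and on expanding search [8] concerns the choice of routes and orders, which here are part of the input. General schemes for low-rank non-convex objectives [9] take time exponential in the rank, which here is the number of terminals.

In this paper we determine the complexity of locating discounted Steiner points for a given topology and order. Let $\Lambda$ bound the construction time of an optimal tree, measured in characteristic discounting times.

- The problem reduces to $2^{O(\Lambda/\sqrt\varepsilon)}\cdot O(1/\sqrt\varepsilon)$ convex programs, however many terminals there are. The error is at most $\varepsilon$ times the optimal tree's discounted revenue plus cost (Theorem 1). If the richest terminal is reached first, there is a polynomial-time scheme with this error and no bound on $\Lambda$ (Corollary 1).
- Under Gap-ETH the exponent $\Lambda/\sqrt\varepsilon$ is optimal, even in the plane with zero construction cost (Theorem 2).
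- Exact maximization is strongly NP-hard for equal values, the topology of a Steiner minimal tree and arbitrarily small $\Lambda$ (Theorem 3). Hence, unless P = NP, no bound on the size of a mine makes the exact problem tractable for many Steiner points.

Several ingredients are borrowed. Replacing a non-convex term by tangents at spacing $\sqrt\varepsilon$ is a known device [10]. Lemma 2 is a version of the classical covering bound for monotone functions [11, Theorem 2.7.5], in which the error is weighted by the function being approximated. Its geometric grid is in the spirit of Birgé [12]. Steiner minimal trees on zig-zag lines were determined by Du, Hwang and Weng [13], and we give a direct proof for the point set that we use.

Section 2 states the problem. Sections 3 and 4 develop the algorithm, and Section 5 shows that its running time is optimal. Section 6 proves NP-hardness for the topology of a Steiner minimal tree, and Section 7 concludes.

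## 2 Problem formulation

We are given a portal $p_0$ and terminals $p_1,\dots,p_n$ with values $V_i\ge0$, where $S=\sum_iV_i>0$. We are also given a *topology*: a tree whose leaves are $p_0,\dots,p_n$ and whose other vertices, the Steiner points, have degree three. A *placement* $x$ gives a position to each Steiner point. Edges may have length zero, so degenerate trees are included.

Lengths are measured in the Euclidean norm of $\mathbb R^2$ or $\mathbb R^3$. For a maximum gradient $\varrho$ they are instead measured in the norm $\max\{\|z\|,\sqrt{1+\varrho^{-2}}\,|z_3|\}$ of [3].

The terminals are reached in the order $p_1,\dots,p_n$, each time by building the missing part of the path from $p_0$. As in [4], $D$ is the development rate, $C$ is the cost per metre, $r-1>0$ is the discount rate, and $V_c=CD/\ln r$. We take $D/\ln r$ as the unit of length. A cash flow received after a length $t$ has been built is then discounted by $e^{-t}$.

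Let $T_i(x)$ be the length of the subtree spanning $p_0,\dots,p_i$, so that $T_1\le\dots\le T_n$. The discounted revenue, the discounted cost and the NPV are

$$R(x)=\sum_{i=1}^nV_ie^{-T_i(x)},\qquad K(x)=V_c\bigl(1-e^{-T_n(x)}\bigr),\qquad NPV(x)=R(x)-K(x).$$

For $n=2$ this is Theorem 2 of [4]. The data are rational, $|I|$ is their bit length, and $NPV^*$ is the maximum over all placements.

Moving every Steiner point to the nearest point of the bounding box of $p_0,\dots,p_n$ lengthens no edge in either norm. Hence the maximum is attained in that box. It also follows that hardness results for the Euclidean plane apply to the gradient norm, by using a horizontal plane.

Let $\ell_\tau(T)=e^{-\tau}(1+\tau-T)$ be the tangent to $e^{-T}$ at $\tau$, and put $\ell_\infty=0$. For finite $\tau$, Taylor's theorem gives

$$0\le e^{-T}-\ell_\tau(T)\le\tfrac12e^{-\min(T,\tau)}(T-\tau)^2.\tag{1}$$

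For a vector $\tau=(\tau_0,\dots,\tau_n)$, which we call a *timetable*, define

$$M_\tau(x)=\sum_{i=1}^nV_i\,\ell_{\tau_i}(T_i(x))+V_c\,\ell_{\tau_0}(T_n(x))-V_c.$$

**Lemma 1** *We have $M_\tau\le NPV$. Maximizing $M_\tau$ is equivalent to minimizing the convex function*

$$\sum_f\omega_f|f|,\qquad \omega_f=V_ce^{-\tau_0}+\sum_{i\ge i(f)}V_ie^{-\tau_i},\tag{2}$$

*where $f$ runs over the edges and $p_{i(f)}$ is the first terminal whose path from $p_0$ uses $f$.*

*Proof* The inequality follows from (1). The length $|f|$ occurs in $T_i$ exactly when $i\ge i(f)$, so $M_\tau$ is a constant minus (2). □

In particular, an optimal placement minimizes (2) for its own timetable. For $n=2$, balancing the weighted unit vectors at the Steiner point gives the angle formula (7) of [4]. The difficulty is that the optimal timetable is unknown.

## 3 Approximating the timetable

We show that a short list of timetables serves all placements of bounded length. Throughout, $\Lambda>0$, $0<\varepsilon\le1$ and $J=\lceil12\Lambda/\sqrt\varepsilon\,\rceil$.

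**Lemma 2** *One can list at most $16^J$ vectors $(\tau_1,\dots,\tau_n)$ such that, whenever $0\le T_1\le\dots\le T_n\le\Lambda$, one of them satisfies*

$$\sum_iV_i\bigl(e^{-T_i}-\ell_{\tau_i}(T_i)\bigr)\le\varepsilon\sum_iV_ie^{-T_i}.$$

*Proof* Put $\eta=\Lambda/J$ and $S_i=V_1+\dots+V_i$, with $S_0=0$. Define

$$\beta=\frac{S}{(1+2\eta)^J-1},\qquad B_k=\beta\bigl((1+2\eta)^k-1\bigr).$$

Then $B_0=0$, $B_J=S$ and $B_{k+1}-B_k=2\eta(B_k+\beta)$. Since $1+2\eta\ge e^\eta$, we have $\beta\le S/(e^\Lambda-1)$. Let $2^{\nu_j}$ be the largest power of 2 dividing $j$.

*The list.* Choose integers $0\le k_1\le\dots\le k_{J-1}\le J-1$. For $1\le j<J$, divide $[B_{k_j},B_{k_j+1}]$ into $4^{\nu_j}$ equal parts, and let $Q'_j$ be the left end of one part. Put $\tau_i=j\eta$ for the least $j$ with $S_{i-1}<Q'_j$, and $\tau_i=\Lambda$ if there is no such $j$. There are at most $4^J$ choices for the $k_j$. There are at most $4^J$ choices of parts, because $\sum_{j<J}\nu_j\le J$.

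*The right choice.* The terminals with $T_i\le j\eta$ form an initial segment of the order. Let $Q_j$ be their total value. Since $Q_j$ is non-decreasing, one of the choices gives

$$0\le Q_j-Q'_j\le2\eta\,4^{-\nu_j}(Q_j+\beta)\qquad(1\le j<J).\tag{3}$$

If $S_{i-1}<Q'_j$, then $p_i$ lies in the $j$th initial segment. Hence $\tau_i\ge T_i$ for all $i$. If $T_i\le j\eta<\tau_i$, then $[S_{i-1},S_i]\subseteq[Q'_j,Q_j]$. So the terminals with $T_i\le j\eta<\tau_i$ have total value at most $Q_j-Q'_j$.

*The error.* Write $R=\sum_iV_ie^{-T_i}$, so that $R\ge Se^{-\Lambda}$. Fix an integer $\nu\ge0$ with $\lambda=2^\nu\eta\le1$. Let $R_\nu$ be the contribution to $R$ of the terminals with $\tau_i-T_i>\lambda$.

For such a terminal, let $j$ be the least positive multiple of $2^\nu$ with $j\eta\ge T_i$. Then $j\eta\le T_i+\lambda<\tau_i$, so $j<J$ and $e^{-T_i}\le e\cdot e^{-j\eta}$. By (3),

$$R_\nu\le2e\,\eta\,4^{-\nu}\sum_j(Q_j+\beta)e^{-j\eta},$$

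where the sum is over the positive multiples $j<J$ of $2^\nu$. Summing a geometric series for each terminal, and comparing with an integral, gives

$$\sum_jQ_je^{-j\eta}\le\frac R{1-e^{-\lambda}}\le\frac{2R}\lambda,\qquad
\beta\sum_je^{-j\eta}\le\frac S{e^\Lambda-1}\cdot\frac{1-e^{-\Lambda}}\lambda\le\frac R\lambda.$$

Therefore $R_\nu\le17\cdot8^{-\nu}R$.

Since $\tau_i\ge T_i$, the tangent value $\ell_{\tau_i}(T_i)$ is positive. By (1), the relative error in term $i$ is thus at most $\min\{1,(\tau_i-T_i)^2/2\}$. If $\tau_i-T_i\le\eta$, this is at most $\eta^2/2$. Otherwise it is at most $4^{\nu+1}\eta^2$, where $\nu$ is the largest integer with $2^\nu\eta\le1$ and $2^\nu\eta<\tau_i-T_i$. The total error is at most

$$\eta^2R\Bigl(\tfrac12+68\sum_{\nu\ge0}2^{-\nu}\Bigr)\le137\eta^2R\le\varepsilon R.\qquad\square$$

The cost term needs its own grid, because $V_c$ may be much larger than the cost actually incurred.

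**Lemma 3** *Let $T\ge0$, and let $\tau_0$ be the largest number of the form $\varepsilon k^2/4$, with $k$ an integer, that does not exceed $T$. Then $e^{-T}-\ell_{\tau_0}(T)\le\varepsilon(1-e^{-T})$.*

*Proof* We have $\sqrt T-\sqrt{\tau_0}\le\sqrt\varepsilon/2$. Hence $(T-\tau_0)^2\le\varepsilon T$ and $1+T\le1+2\tau_0+\varepsilon/2\le2e^{\tau_0}$. By (1) the error is at most $\varepsilon T/(1+T)\le\varepsilon(1-e^{-T})$. □

## 4 The timetable algorithm

> **Algorithm 1: Timetable algorithm**
>
> **Input:** an instance, $\Lambda$ and $\varepsilon$
>
> **Output:** a placement $\hat x$
>
> 1. **for** each $(\tau_1,\dots,\tau_n)$ listed in Lemma 2 and each $\tau_0=\varepsilon k^2/4\le\Lambda$ **do**
> 2. &emsp;find a placement $x_\tau$ that minimizes (2).
> 3. Return the placement $x_\tau$ with the largest NPV.

**Theorem 1** *Algorithm 1 solves at most $16^J(1+2\sqrt{\Lambda/\varepsilon})$ convex programs, and*

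$$NPV(\hat x)\ge NPV(x)-\varepsilon\bigl(R(x)+K(x)\bigr)\tag{4}$$

*for every placement $x$ with $T_n(x)\le\Lambda$. A placement satisfying (4) can be computed in time $2^{O(\Lambda/\sqrt\varepsilon)}(|I|/\varepsilon)^{O(1)}$.*

*Proof* By Lemmas 2 and 3, some timetable in the loop has $M_\tau(x)\ge NPV(x)-\varepsilon(R(x)+K(x))$. By Lemma 1,

$$NPV(\hat x)\ge NPV(x_\tau)\ge M_\tau(x_\tau)\ge M_\tau(x).$$

For the running time, apply the algorithm with $\varepsilon/2$. Since $R(x)\ge Se^{-\Lambda}$, we may allow a further absolute error of $\varepsilon Se^{-\Lambda}/2$ in computing the weights, minimizing (2) and comparing NPVs. Convex minimization over the bounding box to this accuracy takes time polynomial in $|I|$, $\Lambda$ and $\log(1/\varepsilon)$ [14]. □

If $\Lambda$ bounds the length of an optimal placement $x^*$, then (4) applies to $x^*$. For $C=0$ it gives $NPV(\hat x)\ge(1-\varepsilon)NPV^*$. Corollary 2 below explains why, for $C>0$, the error cannot be measured against $NPV^*$ alone.

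The bound on the number of subproblems uses only that $T_1\le\dots\le T_n$. It therefore holds for any family of designs with a fixed order over which a non-negative combination of the $T_i$ can be minimized.

In [4] the richer terminal is reached first. Under that convention no bound on the length is needed.

**Corollary 1** *Let $V_1>0$ and $\varepsilon\le1/3$. A placement satisfying (4) for an optimal placement $x=x^*$ can be computed in time $(S/(\varepsilon V_1))^{O(1/\sqrt\varepsilon)}|I|^{O(1)}$. If $V_1$ is the largest value, this is $(n/\varepsilon)^{O(1/\sqrt\varepsilon)}|I|^{O(1)}$.*

*Proof* Let $l=|p_1-p_0|$ and $\Lambda=\lceil\ln(S/(\varepsilon V_1))\rceil$. Write $T_i,R,K$ for the quantities at $x^*$, and note that $T_i\ge l$. Try every possibility for the number $k$ of terminals with $T_i\le l+\Lambda$. Apply Lemma 2 to $T_1-l,\dots,T_k-l$, add $l$ to the listed times, and put $\tau_i=\infty$ for $i>k$. The first $k$ terminals contribute an error of at most $\varepsilon R$.

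If $k<n$, the other terminals contribute at most $Se^{-l-\Lambda}\le\varepsilon V_1e^{-l}$. In this case $T_n\ge1$, so $V_c\le2K$. Placing every Steiner point at $p_0$ shows that $R-K\ge V_1e^{-l}-V_c$. Hence $V_1e^{-l}\le R+K$.

For the cost term, use Lemma 3 if $T_n\le\Lambda$. Otherwise take $\tau_0=\infty$, with error $V_ce^{-T_n}\le\varepsilon V_c\le2\varepsilon K$.

The total error is at most $3\varepsilon(R+K)$, and we rescale $\varepsilon$. Polynomially many bits suffice. If $V_c>0$, then $R+K\ge\min(S,V_c)$. If $V_c=0$, we multiply the objective by $e^l$ and use $Re^l\ge V_1$. □

## 5 Optimality of the running time

Gap-ETH [15,16] asserts that, for some $c_0,\gamma_0>0$, no algorithm running in time $O(2^{c_0k})$ can distinguish the following two cases for 3-CNF formulas with $k$ variables and $O(k)$ clauses: the formula is satisfiable, or every assignment violates a fraction $\gamma_0$ of the clauses.

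For a loopless multigraph $G$ with $m$ edges, let $\mu$ be the size of a maximum cut. The PCP theorem and the linear-size gadget reductions to Max-Cut [17,18] give constants $\gamma\in(0,1)$ and $c_1>0$ with the following property.

> Estimating $\mu$ to within $\gamma m$ is NP-hard. Under Gap-ETH it cannot be done in time $O(2^{c_1m})$.

Let $U$ be the vertex set of $G$. We assume that no vertex is isolated, so $|U|\le2m$. The following construction is used in this section and the next.

**Points and topology.** Take an even integer $N\ge2$ and numbers $a,H>0$, and put $n=16mN+2\le17mN$. Define

$$q_0=(0,\tfrac78H),\qquad q_n=(na,\tfrac78H),\qquad q_k=\bigl(ka,(-1)^kH\bigr)\quad(0<k<n).$$

The portal is $q_0$. The topology consists of the *trunk* $q_0s_1\cdots s_{n-1}q_n$ and the *spurs* $s_kq_k$. Spur $k$ is *lower* if $k$ is odd and *upper* if $k$ is even. Spurs $2i-1$ and $2i$ form a *rung*, for $1\le i\le8mN$.

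**Stages and cells.** Each edge $uv$ of $G$ gives four consecutive *stages*, labelled $(u,v),(v,u),(v,u),(u,v)$. Divide the rungs into runs of consecutive rungs, called *cells*. Each $u\in U$ has $N$ consecutive cells $(u,1),\dots,(u,N)$. Each of these has $4\deg u$ rungs, one assigned to each stage whose label contains $u$.

**Order.** First reach $q_n$, which builds the whole trunk, and then $q_{n-1}$. After that, carry out the $4m$ stages in turn. A stage labelled $(u,v)$ builds the $4N$ spurs of its rungs as follows.

1. For $c=1,\dots,N$, build the lower spur in cell $(u,c)$ and then the upper spur in cell $(v,c)$.
2. Complete these $2N$ rungs in the reverse order.

After step $j$ of a stage, exactly the first $\min(j,4N-j)$ of its rungs are half built. No cell ever contains two half-built rungs.

Let $h>0$ and $b=Nh$. Let $y$ assign a number $y_{u,c}\in[-h,h]$ to each cell. Suppose that $p_i$ is reached at step $j$ of stage number $\alpha$, labelled $(u,v)$. Put

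$$\kappa_j=\Bigl\lfloor\tfrac12\min(j,4N-j)\Bigr\rfloor,\qquad t_i=\bigl(4N(\alpha-1)+j\bigr)h,\qquad\Delta_i(y)=\sum_{c\le\kappa_j}(y_{u,c}-y_{v,c}).$$

For the first two terminals put $t_i=\Delta_i=0$.

The *ideal lengths* for $y$ are $h+y_{u,c}$ for the lower spurs of cell $(u,c)$ and $h-y_{u,c}$ for its upper spurs. A complete rung then has length $2h$. Consequently:

(∗) *The spurs of rungs built up to $p_i$ have total ideal length within $h$ of $t_i+\Delta_i(y)$.*

For $\sigma\in\{-1,1\}^U$, let $y^\sigma_{u,c}=\sigma_uh$.

**Lemma 4** *Let $\phi$ be even and convex with $\phi(0)=0$, and put $\Gamma=\sum_{j=1}^{4N}\phi(2\kappa_jh)$. Then*

$$\max_y\sum_i\phi(\Delta_i(y))=4\mu\Gamma,$$

*and the maximum is attained at $y^\sigma$ for a maximum cut $\sigma$. Also $\Gamma\ge2N\phi(b)$.*

*Proof* Fix $j$ and put $Y_u=\sum_{c\le\kappa_j}y_{u,c}$. The terminals reached at step $j$ of their stages contribute $4\sum_{uv}\phi(Y_u-Y_v)$, summed over the edges of $G$. This is a convex function on the cube $[-\kappa_jh,\kappa_jh]^U$, so it is largest at a vertex of the cube. Its maximum is $4\mu\phi(2\kappa_jh)$, and $y^\sigma$ attains this for all $j$ at once. Finally, $2\kappa_jh\ge b$ for $N\le j\le3N$. □

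We first make the zig-zag very narrow.

**Lemma 5** *Let $a=H/n$ and $h=H$.*

(I) *For every placement in the bounding box there is a $y$ with $T_i\ge t_i+\Delta_i(y)-2H$ for all $i$.*

(II) *For every $\sigma$ there is a placement with $T_i\le t_i+\Delta_i(y^\sigma)+10mH$ for all $i$.*

*Proof* (I) Let $z_k\in[-H,H]$ be the height of $s_k$, and put $d_k=z_{k+1}-z_k$ for $1\le k\le n-3$. For each cell, let $y$ be the midpoint of the range of its heights, and let $\rho$ be the width of that range.

The trunk has length at least $\sum_k|d_k|$. A complete rung with spurs $k,k+1$ has length at least $2H-d_k$. So the trunk and the complete rungs have total length at least $2H$ per complete rung, plus

$$\sum_k\max(-d_k,0)=\tfrac12\sum_k|d_k|-\tfrac12\sum_kd_k\ge\tfrac12\sum_{\text{cells}}\rho-H.$$

The spur of a half-built rung falls short of its ideal length by at most $\rho/2$. Half-built rungs lie in different cells, so the last sum covers these shortfalls. Now apply (∗).

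(II) Put $s_k=(ka,\sigma_uH)$ in the cells of $u$, and $s_{n-1}=q_{n-1}$. The spurs of all rungs have their ideal lengths. The trunk has length at most $na+2H(|U|+2)\le(4m+5)H$. Apply (∗). □

**Theorem 2** *There are constants $c,\varepsilon_0>0$ with the following property. Consider instances in the Euclidean plane with $C=0$, given with a bound $\Lambda$ on the length of an optimal placement. Under Gap-ETH, no algorithm finds a placement with NPV at least $(1-\varepsilon)NPV^*$ in time $2^{c\Lambda/\sqrt\varepsilon}(|I|/\varepsilon)^{O(1)}$. This remains true if $\Lambda$ is fixed at any positive value, or if $\varepsilon$ is fixed at any value in $(0,\varepsilon_0]$.*

*Proof* Put $\varepsilon_0=\gamma/400$. We choose rational $b$ and $\varepsilon$ with

$$b\le1,\qquad100\varepsilon/\gamma\le b^2\le400\varepsilon/\gamma,\qquad\Lambda=85mb.\tag{5}$$

If $\varepsilon\le\varepsilon_0$ is fixed, choose $b$ and then $\Lambda$. If $\Lambda$ is fixed, choose $b$ and then $\varepsilon$, which is possible for large $m$. In both cases $1/\varepsilon$ is polynomial in $m$, and $\Lambda/\sqrt\varepsilon\le1700m/\sqrt\gamma$.

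Let $N=2\lceil5m/\varepsilon\rceil$, $h=H=b/N$ and $a=H/n$. Then $10mH\le\varepsilon$. A placement in the bounding box has $2n-1$ edges, each of length at most $\sqrt5H$. Its length is therefore at most $5nH\le\Lambda$.

Give $p_i$ the value $e^{t_i}$. Within the four stages of an edge, the numbers $\Delta_i$ occur in opposite pairs. Hence $\sum_ie^{-\Delta_i}=\sum_i\cosh\Delta_i$. Lemma 4 with $\phi=\cosh-1$ gives

$$\max_y\sum_ie^{-\Delta_i(y)}=\Phi:=n+4\mu\Gamma,\qquad Nb^2\le\Gamma\le12N,\qquad\Phi\le65mN.$$

By Lemma 5,

$$e^{-10mH}\Phi\le NPV^*\le e^{2H}\Phi.$$

Round the values to rationals with relative error at most $\varepsilon/2$. Since $t_i\le16m$, the instance has size polynomial in $m$. The value $R$ of any $(1-\varepsilon)$-approximate placement now satisfies $|R-\Phi|\le3\varepsilon\Phi$. Therefore

$$\Bigl|\frac{R-n}{4\Gamma}-\mu\Bigr|\le\frac{195\,\varepsilon mN}{4Nb^2}\le\frac{\gamma m}2.$$

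Evaluating $R$ and $\Gamma$ numerically thus estimates $\mu$ to within $\gamma m$. An algorithm as in the statement would do this in time $2^{O(cm)}m^{O(1)}$, which contradicts Gap-ETH when $c$ is small enough. □

The reduction runs in polynomial time. So, assuming only P ≠ NP, there is no fully polynomial approximation scheme for any fixed $\Lambda$. Likewise there is no polynomial-time approximation scheme when both the length and the values are unrestricted.

## 6 Hardness for the topology of a Steiner minimal tree

The topology in Theorem 2 is far from shortest. We now show that the exact problem stays hard when the topology comes from a Steiner minimal tree. Use the same construction with

$$a=3H,\qquad h=\bigl(1-\tfrac{\sqrt3}2\bigr)H.$$

Write $s_0=q_0$ and $s_n=q_n$. To the trunk edge $\mathbf f_k=s_{k+1}-s_k$ and the spur $\mathbf g_k=q_k-s_k$ assign the unit vectors

$$\mathbf u_k=\bigl(\tfrac{\sqrt3}2,\tfrac12(-1)^{k+1}\bigr),\qquad\mathbf w_k=\bigl(0,(-1)^k\bigr).$$

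Since $\mathbf u_{k-1}-\mathbf u_k=\mathbf w_k$, every placement satisfies

$$\sum_k\mathbf u_k\cdot\mathbf f_k+\sum_k\mathbf w_k\cdot\mathbf g_k=L_0:=\mathbf u_{n-1}\cdot q_n-\mathbf u_0\cdot q_0+(n-1)H.\tag{6}$$

This is the identity behind Maxwell's length formula [1]. Consider the positions

$$s_k=\bigl(ka,\ (-1)^k\tfrac{\sqrt3}2H+y\bigr),\qquad|y|\le h.\tag{7}$$

An edge between two consecutive points (7) equals $2\sqrt3H\mathbf u_k$. The spurs point along $\mathbf w_k$ and have the ideal lengths $h\pm y$. For $y=(\frac78-\frac{\sqrt3}2)H$, formula (7) also gives $q_0$ and $q_n$. This yields a placement of length $L_0$ in which every edge has positive length.

**Lemma 6** *This placement is a Steiner minimal tree for $q_0,\dots,q_n$.*

*Proof* Take a Steiner minimal tree. It lies in the convex hull of the points. For $0\le k<n$, consider the open vertical strip between $q_k$ and $q_{k+1}$. If some vertical line in it meets the tree in exactly one point, mark one such point and give it index $k$. Also mark $q_0$ with index $0$ and $q_n$ with index $n-1$.

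Let $P,P'$ be consecutive marked points, with indices $k\le k'$. The part of the tree between them is connected and contains $q_{k+1},\dots,q_{k'}$. We claim that its length is at least

$$\mathbf u_{k'}\cdot P'-\mathbf u_k\cdot P+(k'-k)H.\tag{8}$$

This is clear if $k'=k$. If $k'=k+1$, a shortest network on $P,P',q_{k+1}$ is a possibly degenerate star. Projecting its edges on $\mathbf u_k,\mathbf u_{k+1},\mathbf w_{k+1}$ gives (8).

Otherwise there are $d=k'-k-1\ge1$ intermediate strips, in which every vertical line meets the tree at least twice. If $w$ is the horizontal distance from $P$ to $P'$, the length is at least $w+3dH$. The quantity (8) is at most $w+(d+2)H$, which proves the claim.

Summing (8) over consecutive marked points gives $L_0$. □

The next lemma says that a nearly shortest placement can do little more than slide the cells vertically. Put $L_1=2\sqrt3Hn$.

**Lemma 7** (I) *For every placement, of length $L=L_0+X$, there is a $y$ with*

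$$T_i\ge L_1+t_i+\Delta_i(y)-8H-12\sqrt{2LX}\quad\text{for all }i.$$

(II) *For every $\sigma$ there is a placement of length $L_0+O(mH)$ with $T_i\le L_1+t_i+\Delta_i(y^\sigma)+O(mH)$ for all $i$.*

*Proof* (I) The *defect* of an edge $\mathbf f$ with assigned direction $\mathbf u$ is $\bigl|\mathbf f-|\mathbf f|\mathbf u\bigr|$. Its square is $2|\mathbf f|(|\mathbf f|-\mathbf u\cdot\mathbf f)$. By (6) and the Cauchy–Schwarz inequality, the defects sum to at most $\Xi=\sqrt{2LX}$.

For $1\le k\le n-2$, let $\zeta_k$ be the sum of the defects of $\mathbf f_k,\mathbf g_k,\mathbf g_{k+1}$. Then $\sum_k\zeta_k\le2\Xi$. We have

$$\mathbf f_k+\mathbf g_{k+1}-\mathbf g_k=q_{k+1}-q_k=2\sqrt3H\mathbf u_k+2h\mathbf w_{k+1}.$$

Hence the vector

$$\bigl(|\mathbf f_k|-2\sqrt3H\bigr)\mathbf u_k+\bigl(|\mathbf g_k|+|\mathbf g_{k+1}|-2h\bigr)\mathbf w_{k+1}$$

has norm at most $\zeta_k$. The two unit vectors meet at $60^\circ$, so each coefficient is at most $2\zeta_k$ in absolute value. In particular, the trunk has length at least $L_1-7H-4\Xi$. The complete rungs fall short of their ideal lengths by at most $4\Xi$ in total.

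Put $z_k=(-1)^k(h-|\mathbf g_k|)$. Lower spurs have length $h+z_k$ and upper spurs have length $h-z_k$. The bound on the second coefficient gives $\sum_k|z_{k+1}-z_k|\le4\Xi$.

Each cell has an upper spur, where $z_k\le h$, and a lower spur, where $z_k\ge-h$. So the interval spanned by its $z_k$ meets $[-h,h]$, and we choose $y$ in the intersection. Half-built rungs lie in different cells, so they also fall short by at most $4\Xi$ in total. Now apply (∗).

(II) Use (7) with $y=\sigma_uh$ in the cells of $u$, and with $y=0$ for $s_{n-1}$. The spurs of all rungs have their ideal lengths, and every spur points along its assigned direction. All but $O(m)$ trunk edges equal $2\sqrt3H\mathbf u_k$, and the others differ from this by $O(H)$. The claims follow from (6) and (∗). □

**Theorem 3** *Fix $\Lambda>0$. It is strongly NP-hard to decide whether $NPV^*$ exceeds a given threshold, even for instances in the Euclidean plane in which*

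(I) *every terminal has value 1;*

(II) *the topology is that of a non-degenerate Steiner minimal tree; and*

(III) *every optimal placement has length less than $\Lambda$.*

*Proof* We reduce from Max-Cut and may assume that $m$ is large. Take

$$N=2m^{28},\qquad H=m^{-5}/N,\qquad V_i=1,\qquad V_c=nm^{20}.$$

Property (II) is Lemma 6. We have $b=\Theta(m^{-5})$, $L_0=\Theta(m^{-4})$ and $mH=O(m^{-32})$. The numbers $L_1$, $t_i$ and $|\Delta_i|$ are all $O(m^{-4})$.

Fix an edge of $G$ and a step $j$. Over the four stages of that edge, the $t_i$ form an arithmetic progression, and the $\Delta_i$ are one number taken with signs $+,-,-,+$. Hence $\sum_i\Delta_i=\sum_it_i\Delta_i=0$. With $A=\sum_i(1-t_i+t_i^2/2)$, Taylor's theorem gives, uniformly in $y$,

$$\sum_ie^{-t_i-\Delta_i(y)}=A+\tfrac12\sum_i\Delta_i(y)^2+O(nm^{-12}).\tag{9}$$

By Lemma 4 with $\phi(z)=z^2/2$, the middle term has maximum $4\mu\Gamma$, where $\Gamma\ge Nb^2=\Omega(nm^{-11})$. Define

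$$Z(k)=e^{-L_1}(A+4k\Gamma)-V_c\bigl(1-e^{-L_0}\bigr).$$

Let an optimal placement have length $L_0+X$, where $X\ge0$ by (6). Its NPV is at least that of the placement in Lemma 6, and its revenue is at most $n$. So $V_ce^{-L_0}(1-e^{-X})\le n$, and $X=O(m^{-20})$. This proves (III), and also gives $\sqrt{2(L_0+X)X}=O(m^{-12})$. Lemma 7(I) and (9) now show that

$$NPV^*\le Z(\mu)+O(nm^{-12}).$$

Conversely, take the placement of Lemma 7(II) for a maximum cut. Its extra length costs $O(V_cmH)=O(nm^{-12})$. By (9), its NPV is at least $Z(\mu)-O(nm^{-12})$. Therefore

$$NPV^*=Z(\mu)+O(nm^{-12}),\qquad Z(k+1)-Z(k)=\Omega(nm^{-11}).$$

Given $1\le k\le m$, compute an integer $\vartheta$ within 1 of $Z(k-\frac12)$. Then $NPV^*-\vartheta$ is positive if $\mu\ge k$ and negative otherwise. In both cases its absolute value is $\Omega(nm^{-11})$. All numbers in the instance are ratios of integers bounded by a polynomial in $m$. □

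In these instances the construction cost exceeds the revenue. Changing one value moves them to the break-even point.

**Corollary 2** *It is NP-hard to decide whether some placement has positive NPV, even under (II) and (III) and with all values equal except the last. Unless P = NP, no polynomial-time algorithm attains a fixed positive fraction of $NPV^*$ on all instances with $NPV^*>0$.*

*Proof* In the proof of Theorem 3, $-\vartheta=\Theta(nm^{16})$, so $-V_c<\vartheta<0$. Replace $V_c$ by $V_c+\vartheta$, and add $-\vartheta$ to $V_n$. This subtracts $\vartheta$ from the NPV of every placement. The new optimum is $\Omega(nm^{-11})$ if $\mu\ge k$ and negative otherwise. □

## 7 Conclusion

For a given topology and order, discounting turns the location of Steiner points from a convex problem into an NP-hard one, however short the construction period. Unless P = NP, neither repeated use of a single-point algorithm nor any other method finds the global optimum in polynomial time. The optimum can still be approached through weighted length minimizations whose number does not depend on the number of terminals. Under Gap-ETH, the running time for error $\varepsilon$ in the sense of (4) is $2^{\Theta(\Lambda/\sqrt\varepsilon)}$, up to polynomial factors.

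We have not optimized the constants or tested the algorithm numerically. The choice of topology and order, and construction on several faces at once, are not treated here. It also remains open whether the tight bound of Theorem 2 holds for the topologies of Steiner minimal trees, for which we have proved only NP-hardness.
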